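\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\newcommand{\kn}[2]{#1^{\underline{#2}}}
\newcommand{\col}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}[1]{\E\left(#1\right)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\mybreak}{\par\vspace{2mm}\noindent}

\begin{document}

\title{The guaranteed range of homophily indices via quadratic forms on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random coloring model, a colored network is compared with all colorings that have the same class sizes. Apollonio, Franciosa and Santoni turn every nonnegative linear score of the numbers of homophilic edges into an index with values in $[-1,1]$. We determine exactly how much of this scale is guaranteed on a given network. Suppose that there are $n\geq5$ vertices and at least two classes, that the smallest class has $c\geq2$ vertices, and that the score is not constant. Then some coloring has index at least $\beta$ and some coloring has index at most $-\beta$, where $\beta=\frac{c(c-1)}{n(n-1)}$, except that $\beta=\frac{n-4}{4(n-1)}$ for two equal classes. For every such list of class sizes, each bound is attained by a suitable simple graph and score. For simple graphs we also prove an Edwards-type bound on the largest and the smallest bisection. It depends only on the degrees and is attained by infinitely many graphs. The main tool is that the maximum of a real multilinear quadratic form on the discrete cube is at least $1/\sqrt3$ times its standard deviation. This proves the 1992 conjecture of Deza, Laurent and Poljak that the triangle facets are the facets of the cut polytope closest to its barycenter.
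\end{abstract}

\section{Introduction}\label{sec:intro}
A network whose vertices are divided into classes is called homophilic when edges fall inside the classes more often than chance would explain. In the \emph{random coloring model} \cite{afs22}, chance means that the network is kept fixed and the coloring is drawn uniformly among those with the observed list of class sizes, the \emph{profile}. Apollonio, Franciosa and Santoni \cite{afs} computed the covariance matrix of the numbers of edges inside the classes and used it in Cantelli's inequality. A coloring whose score lies $z$ standard deviations from the mean then receives the index $\sgn(z)z^2/(1+z^2)$.

One of the two advantages they claim for these indices is that $[-1,1]$ is a universal scale. They contrast this with modularity, which for a given network and profile may cover only part of its nominal interval. The same objection can be raised against the new indices. On the complete bipartite graph $K_{3,3}$, with two classes of three vertices, the number of homophilic edges is $4$ with probability $9/10$ and $0$ otherwise. The most homophilic coloring therefore has $z=1/3$ and index $1/10$. Finding the largest value of the score is NP-hard in general \cite{afs}. The natural question is thus how far towards $1$ and $-1$ the index is \emph{guaranteed} to reach.
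\mybreak
We answer this question for the class of linear scores of \cite{afs}. Assume that $n\geq5$, that there are at least two classes, and that the smallest has $c\geq2$ vertices.
\begin{itemize}
\item[--] On every network, even with real edge weights, the index of every nonconstant score has maximum at least $\beta$ and minimum at most $-\beta$. Here $\beta=\frac{n-4}{4(n-1)}$ for two equal classes and $\beta=\frac{c(c-1)}{n(n-1)}$ otherwise. For no profile can $\beta$ be increased, even on simple graphs (Theorem \ref{thm:range}).
\item[--] Let $G$ be a simple graph of even order $n$, with $m$ edges and degrees $d_u$. Then $G$ has a bisection that cuts at least $\frac14(\sqrt{2\mu+1}-1)$ edges more than the average bisection, and one that cuts at least that many fewer, where
\begin{equation}\label{eq:mu}
\mu=\mu(G)=\frac{(n-2)m-\sum_u d_u^2}{n-1}+\frac{2m^2}{(n-1)^2}.
\end{equation}
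The second bound is attained by every complete bipartite graph with two odd sides, and the first by its complement (Theorem \ref{thm:bisection}). Hence, for two equal classes, the guaranteed value of the homophily ratio index on simple graphs of growing variance tends to $1/3$.
\end{itemize}
The proofs cover the set of colorings by random cubes on which the score is a polynomial of degree two. The first result then rests on a sharp inequality: for all real coefficients,
\begin{equation}\label{eq:intro}
\max_{x\in\{-1,1\}^n}\sum_{u<v}q_{uv}x_ux_v\ \geq\ \Big(\frac13\sum_{u<v}q_{uv}^2\Big)^{1/2}.
\end{equation}
In geometric form, \eqref{eq:intro} was conjectured by Deza, Laurent and Poljak \cite{dlp}, who proved it for coefficients in $\{0,\pm1\}$. We know of no earlier proof of the general case. We prove it, together with its equality case, in Theorem \ref{thm:cube}.
\mybreak
The closest earlier work is as follows. Edwards \cite{edwards} proved that every graph has a cut with at least $\frac m2+\frac18(\sqrt{8m+1}-1)$ edges, and the method of Poljak and Turz\'{\i}k \cite{pt} extends this to signed graphs. Stars show that the bound fails for bisections. Lee, Loh and Sudakov \cite{lls} gave a substitute in terms of the order, the maximum degree and the components. For two equal classes, our cubes are the random pairings that they and others use. Discrepancy estimates \cite{egps,bs} give deviations much larger than ours on many graphs, but do not aim at exact constants. The fourth moment method \cite{agk} gives \eqref{eq:intro} with a smaller constant. In the random coloring model, Apollonio \cite{apollonio} combined the variance with classical moment inequalities to bound densest and sparsest subgraphs. The Bhatia--Davis inequality \cite{bd} shows that the maximum and the minimum of an index differ by at least $1$, but by itself it keeps neither of them away from $0$.

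Section \ref{sec:model} fixes the notation and splits the score into a linear and a quadratic part. Section \ref{sec:forms} proves the inequalities on the cube, and Section \ref{sec:cubes} constructs the random cubes. The two main theorems are proved in Section \ref{sec:range}. Section \ref{sec:discussion} gives examples and consequences, and Section \ref{sec:conclusion} lists what remains open.

\section{Linear scores in the random coloring model}\label{sec:model}
We write $[n]=\{1,\ldots,n\}$ and $\kn{a}{k}=a(a-1)\cdots(a-k+1)$. A \emph{network} $G$ assigns a real weight $A_{uv}$ to each unordered pair of distinct vertices of $[n]$. Simple graphs are the networks with weights in $\{0,1\}$. Let $m$ be the total weight and let $d_u=\sum_vA_{uv}$.

Throughout, $\col=(c_1,\ldots,c_s)$ is a profile with
$$s\geq2,\qquad \sum_ic_i=n\geq5,\qquad c:=\min_ic_i\geq2.$$
Thus $n\geq2c$, with equality exactly for two equal classes. A coloring $f:[n]\to[s]$ of profile $\col$ has classes $C_i=f^{-1}(i)$ with $|C_i|=c_i$. Let $M_i$ be the total weight of the pairs inside $C_i$, and let $f$ be uniformly random. As in \cite{afs}, a vector $w\in\R^s$ with nonnegative entries defines the \emph{score}
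$$\Theta(f)=\sum_iw_i\big(M_i-\Ea{M_i}\big).$$
If its variance $\sigma^2$ is positive, the corresponding \emph{index} is
$$j_\Theta(G,f)=\sgn(\Theta(f))\frac{\Theta(f)^2}{\Theta(f)^2+\sigma^2}.$$
Equal weights give the homophily ratio index $r(G,f)$ of \cite{afs}. Weights inversely proportional to the standard deviations of the $M_i$ give the index $a(G,f)$. The two coincide when the classes have equal size.

Put $\lambda=\max_f\Theta(f)$, so that the maximum of the index is $\lambda^2/(\lambda^2+\sigma^2)$. Replacing every $A_{uv}$ by $1-A_{uv}$, which complements a simple graph, changes the sign of $\Theta$. It is therefore enough to study maxima.
\mybreak
Define $l_u$ and $B_{uv}$ by
$$l_u=\frac{d_u-2m/n}{n-2},\qquad A_{uv}=\frac{2m}{\kn{n}{2}}+l_u+l_v+B_{uv}.$$
Then $\sum_ul_u=0$, and $\sum_vB_{uv}=0$ for every $u$. The constant term, the term $l_u+l_v$ and the term $B_{uv}$ are therefore orthogonal, which gives
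\begin{equation}\label{eq:normB}
\|B\|^2:=\sum_{u<v}B_{uv}^2=\sum_{u<v}A_{uv}^2-\frac{\sum_ud_u^2}{n-2}+\frac{2m^2}{(n-1)(n-2)}.
\end{equation}
For $X\subseteq[n]$ let $L(X)=\sum_{u\in X}l_u$ and $Q(X)=\sum_{\{u,v\}\subseteq X}B_{uv}$. The sum of $B$ over the pairs with exactly one end in $X$ is $-2Q(X)$. Hence
\begin{equation}\label{eq:complement}
L([n]\setminus X)=-L(X),\qquad Q([n]\setminus X)=Q(X).
\end{equation}
Both $L$ and $Q$ have mean zero on a random set of given size, so
\begin{equation}\label{eq:split}
\Theta=\sum_i\omega_iL(C_i)+\sum_iw_iQ(C_i),\qquad \omega_i=(c_i-1)w_i.
\end{equation}
We need the covariance computation of \cite{afs} for two sets that may overlap.

\begin{lemma}\label{lem:sets}
Let $(X,Y)$ be uniform among the pairs of vertex sets with $|X|=k$, $|Y|=h$ and $|X\cap Y|=J$. Then $\Ea{L(X)Q(Y)}=0$ and
\begin{align*}
\Ea{L(X)L(Y)}&=\frac{\|l\|^2}{\kn{n}{2}}\,(nJ-kh),\\
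\Ea{Q(X)Q(Y)}&=\frac{\|B\|^2}{\kn{n}{4}}\Big((n-1)(n-2)\kn{J}{2}-2(n-1)(k-1)(h-1)J+\kn{k}{2}\kn{h}{2}\Big).
\end{align*}
\end{lemma}
\begin{proof}
For a vertex $u$ and a pair $e$, the probability that $u\in X$ and $e\subseteq Y$ depends only on whether $u\in e$. The sum of $l_uB_e$ vanishes in each of the two cases, which proves the first claim.

The probability that $u\in X$ and $v\in Y$ is $J/n$ if $u=v$, and $(kh-J)/\kn{n}{2}$ otherwise. Since $\sum_{u\neq v}l_ul_v=-\|l\|^2$, the second claim follows.

Let $p_t$ be the probability that $e\subseteq X$ and $e'\subseteq Y$ for two pairs with $|e\cap e'|=t$, and put $K=(k-1)(h-1)J$. Counting ordered tuples gives
$$p_2=\frac{\kn{J}{2}}{\kn{n}{2}},\qquad p_1=\frac{K-\kn{J}{2}}{\kn{n}{3}},\qquad p_0=\frac{\kn{k}{2}\kn{h}{2}-4K+2\kn{J}{2}}{\kn{n}{4}}.$$
The sums of $B_eB_{e'}$ over the ordered pairs $(e,e')$ with $t=2,1,0$ are $\|B\|^2$, $-2\|B\|^2$ and $\|B\|^2$. So the last expectation is $\|B\|^2(p_2-2p_1+p_0)$, which is the stated expression.
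\end{proof}

In particular, the two sums in \eqref{eq:split} are uncorrelated. We call their variances $W_1$ and $W_2$, so that $\sigma^2=W_1+W_2$.

\section{Quadratic forms on the cube}\label{sec:forms}
In this section a \emph{form} is a function $q(x)=\sum_{u<v}q_{uv}x_ux_v$ of finitely many signs $x_u\in\{-1,1\}$. We set $q_{vu}=q_{uv}$ and $q_{uu}=0$. Under uniform signs the form has mean zero and variance $S=\sum_{u<v}q_{uv}^2$. Let $\Lambda\geq0$ be its maximum.

\begin{theorem}\label{thm:cube}
Every form with real coefficients satisfies $S\leq3\Lambda^2$. For a nonzero form, equality holds if and only if the nonzero coefficients are the three coefficients of a triangle, have the same absolute value, and have negative product.
\end{theorem}
\begin{proof}
Such a triangle gives equality. By scaling, it suffices to show that a form with $S=3$ and $\Lambda\leq1$ is such a triangle. We use induction on the number of variables. With one variable there is no nonzero form.

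Suppose $q_{uv}\neq0$, and let $\epsilon$ be its sign. The substitution $x_v=\epsilon x_u$ turns $q$ into the constant $|q_{uv}|$ plus a form in fewer variables. The maximum of this form lies between $0$ and $1-|q_{uv}|$. Hence $|q_{uv}|\leq1$ and, by induction,
$$3-q_{uv}^2+2\epsilon\sum_tq_{ut}q_{vt}\leq3(1-|q_{uv}|)^2.$$
Multiplying by $|q_{uv}|/2$ and rearranging gives
\begin{equation}\label{eq:pair}
3q_{uv}^2-2|q_{uv}|^3\leq-\sum_tq_{uv}q_{ut}q_{vt},
\end{equation}
which is also true when $q_{uv}=0$.

Fix $u$ with $\eta=\eta_u:=\sum_vq_{uv}^2>0$, and put $\theta=\eta^{-1}\sum_v|q_{uv}|^3\in(0,1]$. By the Cauchy--Schwarz inequality, $\sum_vq_{uv}^4\geq\theta^2\eta$. Sum \eqref{eq:pair} over $v$, and apply the Cauchy--Schwarz inequality over the ordered pairs $(v,t)$ of distinct indices other than $u$. This gives
$$0<\eta(3-2\theta)\leq\Big(\sum_{(v,t)}q_{uv}^2q_{ut}^2\Big)^{1/2}\Big(\sum_{(v,t)}q_{vt}^2\Big)^{1/2}\leq\sqrt{(\eta^2-\theta^2\eta)(6-2\eta)}.$$
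After squaring and dividing by $\eta$, we obtain $\phi(\theta)\leq0$, where
$$\phi(\theta)=(2\eta+6)\theta^2-12\eta\theta+2\eta^2+3\eta=(2\eta+6)\Big(\theta-\frac{3\eta}{\eta+3}\Big)^2+\frac{\eta(2\eta-3)(\eta-3)}{\eta+3}.$$
The second expression is positive if $\eta<3/2$. If $\eta=3/2$, it forces $\theta=1$. Then every nonzero $q_{uv}$ is $\pm1$ and $\eta$ is an integer, a contradiction. So $\eta>3/2$. It follows that $\theta\leq1<3\eta/(\eta+3)$, and therefore
$$(2\eta-3)(\eta-2)=\phi(1)\leq\phi(\theta)\leq0.$$

Thus every nonzero $\eta_u$ lies in $(3/2,2]$. Since $\sum_u\eta_u=2S=6$, exactly three of them are nonzero, and each equals $2$. The form is then a triangle with coefficients $\pm1$. Their product is negative because $\Lambda\leq1$.
\end{proof}

Let $P$ be a polynomial of degree at most two on the cube, with mean $\xi$, and suppose that $P\leq\lambda$ everywhere. Multiplying its linear terms by a new sign turns $P-\xi$ into a form with the same variance and the same maximum. Hence
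\begin{equation}\label{eq:var}
\Var_x(P)\leq3(\lambda-\xi)^2.
\end{equation}
We also use Szarek's sharp Khinchin inequality \cite{szarek}: every real linear form $\ell$ in independent uniform signs satisfies $\Ea{\ell^2}\leq2(\E|\ell|)^2$. The linear part of $P$ is $\frac12(P(x)-P(-x))$, and its absolute value is at most $\lambda-\frac12(P(x)+P(-x))$. Therefore
\begin{equation}\label{eq:odd}
\frac14\,\E_x\Big(\big(P(x)-P(-x)\big)^2\Big)\leq2(\lambda-\xi)^2.
\end{equation}

Bisections of simple graphs lead to coefficients in $\{0,\pm1,\pm2\}$, and for these the leading constant $3$ can be lowered to $2$. Part (i) below is the known signed version of Edwards' bound \cite{edwards,pt}. We include its short proof.

\begin{theorem}\label{thm:integer}
{\rm(i)} If all coefficients lie in $\{0,\pm1\}$, then $S\leq2\Lambda^2+\Lambda$. {\rm(ii)} If all coefficients lie in $\{0,\pm1,\pm2\}$, then $S\leq2\Lambda^2+2\Lambda$.
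\end{theorem}
\begin{proof}
Regard the variables as vertices. Call $uv$ an \emph{edge} if $q_{uv}\neq0$, and a \emph{heavy} edge if $|q_{uv}|=2$. The \emph{mass} of a set of edges is the sum of their squared coefficients. Let $\Lambda(X)$ be the maximum of the form made of the terms inside the vertex set $X$. For disjoint $X$ and $Y$ we have $\Lambda(X\cup Y)\geq\Lambda(X)+\Lambda(Y)$, because reversing all signs in $Y$ negates the cross terms and nothing else. We first prove two facts about a vertex $v\in X$.
\begin{itemize}
\item[(a)] The vertex $v$ has at most $2\Lambda(X)$ neighbors in $X$.
\item[(b)] If $X$ contains a heavy edge $vv'$, then the edges at $v$ inside $X$ have mass at most $8\Lambda(X)-8$.
\end{itemize}
Take a maximal matching, with $h$ edges, among the neighbors of $v$ in $X$. The unmatched neighbors form an independent set $I$. Put $b=\sum_{u\in I}|q_{uv}|=\Lambda(I\cup\{v\})$. Then $\Lambda(X)\geq h+b$, while $v$ has $2h+|I|\leq2h+b$ neighbors. This proves (a). For (b), do the same among the neighbors other than $v'$. Now $\Lambda(X)\geq h+\max\{2,b\}$, so $8\Lambda(X)\geq8h+12+2b$. The mass at $v$ is at most $4+8h+2b$, and (b) follows.

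Both parts of the theorem are proved by induction on the number of vertices, and both are trivial if there are no edges. For (i), delete the two ends of an edge. By (a) this removes at most $4\Lambda-1$ edges, and it lowers the maximum by at least $1$. Hence $S\leq2(\Lambda-1)^2+(\Lambda-1)+4\Lambda-1=2\Lambda^2+\Lambda$.

For (ii), let $F$ be a largest matching of heavy edges, let $\nu=|F|$, and let $U$ be the set of vertices not covered by $F$. The set $U$ contains no heavy edge. The number $\delta=\Lambda-2\nu$ is a nonnegative integer, and
$$\Lambda(U)\leq\delta,\qquad\Lambda(U\cup e)\leq\delta+2\quad\text{for every }e\in F.$$

\emph{Case 1: for some $e=vv'\in F$ there are heavy edges $vu$ and $vt$ with distinct $u,t\in U$.} The set $X=\{v,u,t\}$ has $\Lambda(X)\geq3$. We bound the mass of the edges meeting $X$.
\begin{itemize}
\item[--] The edges at $v$ inside $U\cup e$ have mass at most $8\delta+8$, by (b).
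\item[--] The edges at $u$ or $t$ inside $U$ have mass at most $4\delta$, by (a).
\item[--] Neither $uv'$ nor $tv'$ is heavy, since $F$ is largest. Together they contribute at most $2$.
\item[--] For any other $e'\in F$, at most two of the four pairs between $\{u,t\}$ and $e'$ are heavy, again since $F$ is largest. So the mass between $X$ and $e'$ is at most $8+10=18$.
\end{itemize}
The total is at most $12\delta+10+18(\nu-1)\leq12\Lambda-12$. Deleting $X$ and using induction, we get
$$S\leq2(\Lambda-3)^2+2(\Lambda-3)+12\Lambda-12=2\Lambda^2+2\Lambda.$$

\emph{Case 2: every covered vertex sends at most one heavy edge to $U$.} We claim that each covered vertex $v$ sends mass at most $4\delta+4$ to $U$. Let $vv'\in F$. If $\delta\geq1$, then by (a) the vertex $v$ has at most $2\delta+3$ neighbors in $U$, so the mass is at most $2\delta+6\leq4\delta+4$. If $\delta=0$, then $U$ contains no edge. With $\epsilon=\sgn(q_{vv'})$, the choices $x_{v'}=\epsilon x_v$ and $x_{v'}=-\epsilon x_v$ give
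$$2+\sum_{u\in U}|q_{uv}+\epsilon q_{uv'}|\leq2,\qquad-2+\sum_{u\in U}|q_{uv}-\epsilon q_{uv'}|\leq2.$$
Hence $\sum_{u\in U}|q_{uv}|\leq2$, and the mass is at most $4$. This proves the claim. Applying (i) inside $U$, we conclude that
$$S\leq4\binom{2\nu}{2}+2\nu(4\delta+4)+2\delta^2+\delta=2\Lambda^2+4\nu+\delta\leq2\Lambda^2+2\Lambda.$$
\end{proof}

\section{Covariance structure of random cubes of colorings}\label{sec:cubes}
A \emph{cube of colorings} is a family $(f_x)$ of colorings of profile $\col$, indexed by sign vectors $x$, in which the color of each vertex depends on at most one sign. On such a cube, $P(x)=\Theta(f_x)$ is a polynomial of degree at most two. We construct a random cube for which the mean $\xi=\E_xP(x)$ varies little. Put
$$\kappa_1=\frac{n-2c}{2(n-c)},\qquad\kappa_2=\frac{(n-2c)^2+n-2}{4(n-c)(n-c-1)}.$$

\begin{lemma}\label{lem:cubes}
There is a random cube of colorings such that $f_x$ is a uniform coloring when $x$ is uniform, and such that, for every network and every score,
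$$\Ea{\xi}=0,\qquad\Ea{\xi^2}\leq\kappa_1W_1+\kappa_2W_2.$$
For $s=2$, the cube consists of $c$ uniformly random disjoint pairs of vertices. Each pair contains both colors, in an order chosen by its own sign, and the other vertices belong to the larger class.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\overline D$ be the symmetric $s\times s$ matrix with
$$\overline D_{ij}=\frac{c_ic_j}{n-c}\quad(i\neq j),\qquad\overline D_{ii}=\frac{c_i(c_i-c)}{n-c}.$$
It is nonnegative, and its $i$-th row and $i$-th column both sum to $c_i$. Consider all matrices with these row and column sums whose entries lie between $\lfloor\overline D_{ij}\rfloor$ and $\lceil\overline D_{ij}\rceil$. They form a polytope with integral vertices, because the incidence matrix of a bipartite graph is totally unimodular. So there is a random integral matrix $D$ in this polytope with $\Ea{D}=\overline D$.

Form the directed multigraph on $[s]$ with $D_{ij}$ arcs from $i$ to $j$, for $i\neq j$. At every color the in-degree equals the out-degree. For each pair $\{i,j\}$, remove $\min\{D_{ij},D_{ji}\}$ cycles of length two. At most one arc remains between any two colors. Decompose the remaining arcs into simple directed cycles.

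Give every cycle, of either kind, its own sign. Give every arc $i\to j$ its own \emph{slot}, which has color $i$ when the sign of its cycle is $1$ and color $j$ when that sign is $-1$. For each $i$, add $D_{ii}$ slots that always have color $i$. There are $n$ slots, and for every choice of signs exactly $c_i$ of them have color $i$. Place the vertices in the slots by a uniformly random bijection. This defines $(f_x)$. Given $D$ and $x$, the coloring $f_x$ is uniform, so $\Ea{\xi}=0$. For $s=2$ we have $D=\overline D$ and $D_{12}=c$, which gives the stated description.

\emph{Covariances.} We have $\Ea{\xi^2}=\Ea{\Theta(f_x)\Theta(f_y)}$, where $x$ and $y$ are independent uniform points of the cube. Let $C_i$ and $C_i^*$ be the classes of $f_x$ and $f_y$. Fix colors $i$ and $j$. Put $X=C_i$, and put $Y=C_j^*$ if $j\neq i$ and $Y=[n]\setminus C_i^*$ if $j=i$. The sizes $k=|X|$ and $h=|Y|$ are both at most $n-c$. Given $J=|X\cap Y|$, the pair $(X,Y)$ is distributed as in Lemma \ref{lem:sets}.

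We claim that $J$ has the law of the number of heads in $N$ fair coin tosses, where $N$ has mean $kh/(n-c)$ and takes at most two values, which are consecutive.
\begin{itemize}
\item[--] Let $j=i$. Each cycle through $i$ contributes $1$ to $J$ exactly when its signs in $x$ and $y$ differ. So we may take $N=c_i-D_{ii}$.
\item[--] Let $j\neq i$. Each cycle of length two on $\{i,j\}$ contributes $1$ with probability $1/2$. If $D_{ij}\neq D_{ji}$, one further cycle contributes $1$ with probability $1/4$. The contributions are independent. So we may let $N$ be $D_{ij}$ or $D_{ji}$ with equal probability.
\end{itemize}
Among integer random variables with a given mean, one that lives on two consecutive integers $t$ and $t+1$ has the smallest second moment, because $(N-t)(N-t-1)\geq0$ on the integers. Compare $N$ with the size of the intersection of independent random subsets of sizes $k$ and $h$ of a set of size $n-c$. We obtain
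$$\Ea{J}=\frac{kh}{2(n-c)},\qquad\Ea{\kn{J}{2}}=\frac14\Ea{\kn{N}{2}}\leq\frac{\kn{k}{2}\kn{h}{2}}{4\,\kn{(n-c)}{2}}.$$
Hence $\Ea{nJ-kh}=-\kappa_1kh$, and the large bracket in Lemma \ref{lem:sets} has expectation at most
$$\kn{k}{2}\kn{h}{2}\left(\frac{(n-1)(n-2)}{4\,\kn{(n-c)}{2}}-\frac{n-1}{n-c}+1\right)=\kappa_2\,\kn{k}{2}\kn{h}{2}.$$
If $y$ is replaced by $x$, then $J=0$, and these two quantities become $-kh$ and $\kn{k}{2}\kn{h}{2}$. Using \eqref{eq:complement} when $j=i$, we conclude that for all $i$ and $j$,
$$\Ea{L(C_i)L(C_j^*)}=\kappa_1\Ea{L(C_i)L(C_j)},\qquad\Ea{Q(C_i)Q(C_j^*)}\leq\kappa_2\Ea{Q(C_i)Q(C_j)}.$$
The mixed terms vanish. Multiply the two relations by $\omega_i\omega_j$ and by $w_iw_j\geq0$ respectively, and sum over $i$ and $j$.
\end{proof}

We have $\sigma^2=\Ea{\Var_x(P)}+\Ea{\xi^2}$. Averaging \eqref{eq:var} over the random cube therefore gives $\sigma^2\leq3\lambda^2+4\Ea{\xi^2}$. By Lemma \ref{lem:cubes},
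\begin{equation}\label{eq:master}
(1-4\kappa_1)W_1+(1-4\kappa_2)W_2\leq3\lambda^2.
\end{equation}

\section{Measuring the range of the indices}\label{sec:range}
The coefficient of $W_1$ in \eqref{eq:master} is negative when $n>3c$. The linear part of the score therefore needs a bound of its own.

\begin{lemma}\label{lem:linear}
For every network and every score, $\displaystyle W_1\leq\frac{2(n-1)(n-c)}{c(n-2)}\,\lambda^2$.
\end{lemma}
\begin{proof}
\emph{The profile $(c,n-c)$ with $c=\lfloor n/2\rfloor$.} By \eqref{eq:complement}, the score is a linear combination of $L(C_1)$ and $Q(C_1)$. In the random cube, the first classes of $f_x$ and $f_{-x}$ are disjoint. So Lemma \ref{lem:sets} gives
$$\Ea{\Theta(f_x)\Theta(f_{-x})}=-\frac{c}{n-c}W_1+\frac{\kn{c}{2}}{\kn{(n-c)}{2}}W_2.$$
Averaging \eqref{eq:odd} over the random cube, we get
$$\frac{n}{2(n-c)}W_1+\frac12\Big(1-\frac{\kn{c}{2}}{\kn{(n-c)}{2}}\Big)W_2\leq2\lambda^2+2\kappa_1W_1+2\kappa_2W_2.$$
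If $n=2c+1$, then $\kappa_1=\kappa_2=1/(n+1)$ and the terms in $W_2$ cancel. What remains is $(n-2)W_1\leq2(n+1)\lambda^2$, as required. If $n=2c$, then $\kappa_1=0$ and $\kappa_2=1/n$. The last display and \eqref{eq:master} become
$$W_1-\frac2nW_2\leq2\lambda^2,\qquad W_1+\frac{n-4}{n}W_2\leq3\lambda^2.$$
Adding $n-4$ times the first to twice the second gives $(n-2)W_1\leq2(n-1)\lambda^2$, again as required.

\emph{An arbitrary profile.} Generate $f$ by placing the vertices at random in $n$ slots, $c_i$ of which have color $i$ and carry the value $\omega_i$. Since $\sum_iL(C_i)=0$, we may subtract a constant from all the $\omega_i$ in \eqref{eq:split}. Subtract the $\lceil n/2\rceil$-th smallest slot value, and put $k=\lfloor n/2\rfloor$. Now some class has value zero, at most $k$ slots are positive, and at most $k$ are negative. Let $\Omega_+$ and $\Omega_-$ be the sums of the absolute values of the positive and of the negative slots. Assume that $\Omega_+\geq\Omega_-$. The other case is the same, with the smallest values in place of the largest below.

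Let $X$ be the set of vertices placed in a fixed set of $k$ slots of largest value. Given $X$, the probability that $u\in C_i$ depends only on whether $u\in X$. Likewise, the probability that $\{u,v\}\subseteq C_i$ depends only on $|\{u,v\}\cap X|$. Hence, for some real $\alpha_2$,
$$\Ea{\Theta\mid X}=\alpha_1L(X)+\alpha_2Q(X),\qquad\alpha_1=\frac{\Omega_+}{k}+\frac{\Omega_-}{n-k}.$$
This function is at most $\lambda$. It is also the score with profile $(k,n-k)$ and $w=(1,0)$ of the network with weights $\frac{\alpha_1}{k-1}(l_u+l_v)+\alpha_2B_{uv}$. Its linear part has variance $\alpha_1^2\|l\|^2k(n-k)/\kn{n}{2}$. The first half of the proof therefore gives
\begin{equation}\label{eq:alpha}
(k\alpha_1)^2\|l\|^2\leq\frac{2n(n-1)^2}{n-2}\,\lambda^2.
\end{equation}
On the other hand, $\sum_ic_i\omega_i^2\leq\frac1c\sum_i(c_i\omega_i)^2\leq(\Omega_+^2+\Omega_-^2)/c$. So by Lemma \ref{lem:sets},
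$$W_1=\frac{\|l\|^2}{\kn{n}{2}}\Big(n\sum_ic_i\omega_i^2-(\Omega_+-\Omega_-)^2\Big)\leq\frac{\|l\|^2}{\kn{n}{2}}\cdot\frac{n-c}{c}\Big(\Omega_+^2+\Omega_-^2+\frac{2c}{n-c}\Omega_+\Omega_-\Big).$$
By \eqref{eq:alpha}, it remains to show that the last bracket is at most $(k\alpha_1)^2$. This is clear if $\Omega_-=0$. Otherwise there are classes of positive, zero and negative value, so $n\geq3c\geq6$. Then $2c/(n-c)\leq1$ and $k/(n-k)\geq3/4$. Since $\Omega_+\geq\Omega_-$,
$$(k\alpha_1)^2\geq\Big(\Omega_++\frac34\Omega_-\Big)^2\geq\Omega_+^2+\Omega_-^2+\Omega_+\Omega_-,$$
which completes the proof.
\end{proof}

\begin{theorem}\label{thm:range}
Let $\col$ be a profile on $n\geq5$ vertices with at least two classes, the smallest of which has size $c\geq2$. Put
$$\beta(\col)=\begin{cases}\dfrac{n-4}{4(n-1)}&\text{if }\col=(n/2,n/2),\\[3mm]\dfrac{c(c-1)}{n(n-1)}&\text{otherwise.}\end{cases}$$
For every network $G$ with real edge weights and every $w\geq0$ for which $\Theta$ is not constant,
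$$\max_fj_\Theta(G,f)\geq\beta(\col)\qquad\text{and}\qquad\min_fj_\Theta(G,f)\leq-\beta(\col).$$
For every such profile, each inequality is an equality for some simple graph and some $w$.
\end{theorem}
\begin{proof}
If $n=2c$, then \eqref{eq:master} gives $(1-4/n)\sigma^2\leq3\lambda^2$. This is equivalent to $\lambda^2/(\lambda^2+\sigma^2)\geq\beta(\col)$.

Let $n\geq2c+1$. Rewrite \eqref{eq:master} as $(1-4\kappa_2)\sigma^2\leq3\lambda^2+4(\kappa_1-\kappa_2)W_1$, and note that
\begin{equation}\label{eq:kappas}
1-4\kappa_2=\frac{(c-1)(2n-3c-2)}{\kn{(n-c)}{2}}>0,\qquad4(\kappa_1-\kappa_2)=\frac{(n-2)(n-2c-1)}{\kn{(n-c)}{2}}\geq0.
\end{equation}
By Lemma \ref{lem:linear},
\begin{align*}
(c-1)(2n-3c-2)\,\sigma^2&\leq\frac{n-c}{c}\Big(3c(n-c-1)+2(n-1)(n-2c-1)\Big)\lambda^2\\
&=\frac{n-c}{c}(2n-3c-2)(n+c-1)\,\lambda^2.
\end{align*}
Since $(n-c)(n+c-1)=\kn{n}{2}-\kn{c}{2}$, this says that $\sigma^2\leq(1/\beta(\col)-1)\lambda^2$. That is the bound on the maximum. The bound on the minimum follows by complementation.

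For sharpness, observe that if a score takes two values, the larger with probability $p$, then the minimum of its index is $-p$. If $n>2c$, take a graph with a single edge, and let $w$ be the indicator of one smallest class. Then $p=\kn{c}{2}/\kn{n}{2}$. If $n=2c$, take a triangle with $n-3$ isolated vertices, and let $w=(1,1)$. There are either one or three homophilic edges, and $p=2\kn{c}{3}/\kn{n}{3}=\frac{n-4}{4(n-1)}$. The complements of these graphs attain the bound on the maximum.
\end{proof}

These extremal graphs have bounded variance, and one might hope that the full scale is recovered as the variance grows. For two equal classes and equal weights, the next theorem gives a sharp bound in terms of the variance. A \emph{bisection} is a coloring of profile $(n/2,n/2)$, and it \emph{cuts} the edges that are not homophilic.

\begin{theorem}\label{thm:bisection}
Let $G$ be a simple graph of even order $n\geq6$, and let $\mu$ be given by \eqref{eq:mu}. For $\col=(n/2,n/2)$ and $w=(1,1)$,
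\begin{equation}\label{eq:edwards}
\frac\mu4=\Big(1-\frac3n\Big)\sigma^2\leq2\lambda^2+\lambda.
\end{equation}
Consequently, the largest and the smallest numbers $b^+$ and $b^-$ of edges cut by a bisection satisfy
$$b^+\geq\frac{mn}{2(n-1)}+\frac{\sqrt{2\mu+1}-1}{4},\qquad b^-\leq\frac{mn}{2(n-1)}-\frac{\sqrt{2\mu+1}-1}{4}.$$
For every odd $k<n$, the graph $K_{k,n-k}$ gives equality in \eqref{eq:edwards} and in the bound on $b^-$. Its complement gives equality in the bound on $b^+$.
\end{theorem}
\begin{proof}
Here $\Theta=2Q(C_1)$. Thus $W_1=0$, and Lemma \ref{lem:sets} gives $\sigma^2=\frac{n(n-2)}{4(n-1)(n-3)}\|B\|^2$. Together with \eqref{eq:normB}, this proves the equality in \eqref{eq:edwards}.

The random cube is a random partition of the vertices into pairs $(u_t,v_t)$. Encode the two colors as $\pm1$, so that $u_t$ has color $x_t$ and $v_t$ has color $-x_t$. Then
$$2\big(\Theta(f_x)-\xi\big)=\sum_{t<t'}\big(A_{u_tu_{t'}}+A_{v_tv_{t'}}-A_{u_tv_{t'}}-A_{v_tu_{t'}}\big)x_tx_{t'}.$$
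This form has coefficients in $\{0,\pm1,\pm2\}$, and its maximum is at most $2(\lambda-\xi)$. By Theorem \ref{thm:integer}(ii), $\Var_x(P)\leq2(\lambda-\xi)^2+(\lambda-\xi)$. Averaging over the pairing gives $\sigma^2\leq2\lambda^2+\lambda+3\Ea{\xi^2}$. Since $\Ea{\xi^2}\leq\sigma^2/n$ by Lemma \ref{lem:cubes}, we obtain \eqref{eq:edwards}.

A random bisection cuts $\frac{mn}{2(n-1)}$ edges on average, so $b^-=\frac{mn}{2(n-1)}-\lambda$. Solving \eqref{eq:edwards} for $\lambda$ gives the bound on $b^-$. Complementation preserves $\sigma^2$, and hence $\mu$, so it gives the bound on $b^+$.

Finally, let $G=K_{k,n-k}$ with $k$ odd, and put $\tau=m/(n-1)\geq1$. Since $\sum_ud_u^2=nm$, we have $2\mu+1=(2\tau-1)^2$. A bisection that gives color $1$ to $h$ vertices of the side of size $k$ cuts $kn/2-2h(k-h)$ edges. This is smallest for $h=(k\pm1)/2$, where it equals $(m+1)/2$. The average is $(m+\tau)/2$. Hence $\lambda=(\tau-1)/2=\frac14(\sqrt{2\mu+1}-1)$.
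\end{proof}

\begin{remark}
Consider simple graphs with two equal classes and $\sigma\to\infty$, which forces $n\to\infty$. By \eqref{eq:edwards}, $\lambda^2/\sigma^2\geq1/2-o(1)$. So the maximum of $r(G,f)=a(G,f)$ is at least $1/3-o(1)$. The equality cases show that $1/3$ cannot be increased.
\end{remark}

\section{Discussion, examples, and applications}\label{sec:discussion}
\subsection{A network on which no score reaches the top of the scale}
Let $G=K_{n/2,n/2}$. First take two classes of odd size $c=n/2$. Equality holds in \eqref{eq:edwards}, so $\sigma^2>2\lambda^2$ and every coloring has $r(G,f)<1/3$. Cantelli's bound on the right tail therefore never drops below $2/3$. Yet the true $p$-value of a most homophilic coloring is $2\binom{c}{(c-1)/2}^2/\binom{2c}{c}=O(n^{-1/2})$.

Changing the score or the class proportions does not restore the scale. Fix $s$, let $c_i/n\to p_i>0$, and let $\Pi$ be the matrix with entries $\Pi_{ii}=p_i(1-p_i)$ and $\Pi_{ij}=-p_ip_j$ for $i\neq j$. Since $M_i\leq c_i^2/4$,
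$$M_i-\Ea{M_i}\leq\frac{c_i(n-c_i)}{4(n-1)}=(1+o(1))\frac n4\Pi_{ii}.$$
Here $l=0$ and $\|B\|^2=(1+o(1))n^2/8$, so Lemma \ref{lem:sets} gives $\mathrm{cov}(M_i,M_j)=(1+o(1))\frac{n^2}{8}\Pi_{ij}^2$. The symmetric matrix $H$ with entries $\sqrt{w_iw_j}\,\Pi_{ij}$ has rank at most $s-1$. Hence, uniformly over all nonzero $w\geq0$,
$$\frac{\lambda^2}{\sigma^2}\leq(1+o(1))\frac{(\tr H)^2}{2\,\tr(H^2)}\leq\frac{s-1}{2}+o(1),\qquad\text{so}\qquad\max_fj_\Theta(G,f)\leq\frac{s-1}{s+1}+o(1).$$

\subsection{The homophily ratio with many equal classes}
Let $n=sc$ with $s\geq3$, and take equal weights. Then $W_1=0$. By \eqref{eq:master} and \eqref{eq:kappas}, every nonconstant score satisfies
$$\frac{\lambda^2}{\sigma^2}\geq\frac{(c-1)(2n-3c-2)}{3(n-c)(n-c-1)}\geq\frac49\cdot\frac{c-1}{n-c}.$$
A single edge is homophilic with probability $\frac{c-1}{n-1}$. So the guaranteed value of $r(G,f)$ lies between $\frac49\cdot\frac{c-1}{n-1}$ and $\frac{c-1}{n-1}$, and is of order $1/s$.

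\subsection{Where Cantelli's bound is exact}
Let $Z=\Theta/\sigma$ and $z>0$. Cantelli's inequality $\Pr\{Z\geq z\}\leq\alpha:=1/(1+z^2)$ is Markov's inequality applied to $(Z+1/z)^2$. It is therefore an equality exactly when $Z$ takes only the values $z$ and $-1/z$. In that case the minimum of the index is $-\alpha$, so $\alpha\geq\beta(\col)$ by Theorem \ref{thm:range}. The single edge and the triangle in its proof give equality at $\alpha=\beta(\col)$. Thus, for the profiles of that theorem, $\beta(\col)$ is also the smallest significance level at which the Cantelli bound of \cite{afs} is exact for some network and some linear score.

\subsection{The cut polytope}
For $n\geq3$, the cut polytope is the convex hull of the vectors $y$ with $y_{uv}=(1-x_ux_v)/2$, where $x\in\{-1,1\}^n$. All coordinates of its barycenter equal $1/2$. Let $\sum_{u<v}g_{uv}y_{uv}\leq g_0$ be a valid inequality with $g\neq0$. The distance of its hyperplane from the barycenter is
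$$\frac{g_0-\frac12\sum_{u<v}g_{uv}}{\|g\|}\geq\frac{1}{2\|g\|}\max_x\sum_{u<v}(-g_{uv})x_ux_v\geq\frac{1}{2\sqrt3},$$
by Theorem \ref{thm:cube}. Equality holds exactly for the positive multiples of the triangle inequalities $y_{uv}+y_{ut}+y_{vt}\leq2$ and $y_{uv}-y_{ut}-y_{vt}\leq0$. This proves the conjecture of \cite{dlp}, and shows that every other facet is strictly farther from the barycenter.

\section{Conclusion}\label{sec:conclusion}
The linear indices of \cite{afs} take values in $[-1,1]$, but a fixed network may use much less of this interval. For $n\geq5$ and at least two classes, each with at least two vertices, the reach guaranteed for all networks and all nonconstant scores is exactly $\pm\beta(\col)$. For two equal classes it is just under $1/4$. For the homophily ratio on simple graphs with two equal classes, it rises only to $1/3$ as the variance grows.

Two questions remain. Theorem \ref{thm:range} is sharp over the whole class of scores, but for one fixed index, such as $r$ or $a$, we have found the exact constant only for two equal classes. Also, Theorems \ref{thm:cube} and \ref{thm:integer} suggest that $S\leq2\Lambda^2+\Lambda\max|q_{uv}|$ holds for all real forms. We have not proved this. It would extend inequality \eqref{eq:edwards} between $\sigma$ and $\lambda$ to edge weights in $[0,1]$.

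\end{document}
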